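\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Four Time Dimensions versus Any Constant:\\ Hardness of Exact Causal Embeddings of DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural spacetimes and order embeddings represent reachability in a Directed Acyclic Graph (DAG) by the coordinatewise order on $T$ time dimensions. The universal embedding theorem for neural spacetimes takes $T$ equal to the width of the DAG, which can be far more than necessary. We show that, unless $\mathsf P=\mathsf{NP}$, no efficient learner of exact embeddings can always come close to the minimum. Our main theorem states that for every constant $T\ge4$ it is NP-hard to distinguish DAGs that embed with four time dimensions from DAGs that do not embed with $T$. This holds for DAGs with two layers and in-degree at most two. Thus order dimension is NP-hard to approximate within any function of the optimum. Our second theorem treats bounded width: for every $R$ there are constants $d,W$ such that distinguishing dimension at most $d$ from dimension greater than $Rd$ is NP-hard at width at most $W$. In contrast, at any fixed width a greedy algorithm uses $\mathcal O(\log(1/\varepsilon))$ times the optimal dimension if it may wrongly order an $\varepsilon$ fraction of the incomparable pairs.
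\end{abstract}

\section{Introduction}

Taxonomies, citation records and causal models are all described by DAGs, and a common way to learn from them is to turn reachability into a geometric relation. Order embeddings \cite{vendrov} use coordinatewise comparison, and box embeddings \cite{vilnis} use containment. The Neural SpaceTimes (NSTs) of S\'aez de Oc\'ariz Borde, Kratsios, Law, Dong and Bronstein \cite{nst} pair a trainable distance with a trainable order on $T$ time coordinates. These models are attractive when few coordinates describe a large graph.

\head{The Time Dimension Problem.} The universal embedding theorem of \cite{nst} uses as many time dimensions as the width of the DAG, following Dilworth \cite{dilworth}. An appendix of that paper raises the question of computing a suitable number. Width is only an upper bound: $k$ unrelated nodes have width $k$ and embed with $T=2$. The true minimum is the order dimension, which is NP-hard to compute exactly \cite{yannakakis}. For a learner, that alone is a mild obstacle, since it can add spare coordinates. The known inapproximability results \cite{hegde,cln} concern instances whose dimension and width grow with the input. They leave open that every four-dimensional DAG can be efficiently embedded with, say, a hundred time dimensions.

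\head{Problem Formulation.} A learner receives a DAG that is promised to have an exact embedding with $d$ time dimensions. How many time dimensions does it need in order to find an exact embedding in polynomial time? Does it help if the width is bounded?

\head{Our contributions} are as follows; the first two assume $\mathsf P\ne\mathsf{NP}$. \textbf{(1)} For $d=4$, no constant number of time dimensions suffices (Theorem~\ref{thm:main}). \textbf{(2)} No constant multiple of the optimum is attainable, even by an algorithm whose running time is only required to be polynomial at each fixed width (Theorem~\ref{thm:width}). \textbf{(3)} At fixed width the obstruction comes from exactness, since a constant multiple suffices for any fixed positive error rate (Proposition~\ref{prop:greedy}).

The proof of Theorem~\ref{thm:main} builds on the approach of the recent hardness theorem for approximate graph colouring \cite{openai}. Appendix~\ref{a:related} explains what is borrowed.

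\section{Preliminaries: Posets and Time Dimensions}

We write $[n]=\{1,\dots,n\}$. All graphs and posets are finite.

\subsection{Causal Structure}

A DAG defines a poset $(P,\preccurlyeq)$ in which $u\preccurlyeq v$ means that $v$ is reachable from $u$. Every poset arises from its Hasse diagram in this way, so we use the two descriptions interchangeably. The \emph{width} of $P$ is the largest size of a set of pairwise incomparable points.

\begin{definition}[Causal Embedding and Dimension]
A map $f:P\to\R^T$ is a \emph{causal embedding} if, for all $u,v\in P$,
\[
u\preccurlyeq v\iff f_t(u)\le f_t(v)\ \text{ for all }t\in[T].
\]
The least such $T\ge 1$ is the \emph{order dimension} $\dim(P)$ \cite{dm}.
\end{definition}

\begin{example}[From Graphs to Two-Layer DAGs]
The \emph{incidence poset} $P_\Gamma$ of a graph $\Gamma$ consists of its vertices and edges, with each edge placed above its two endpoints. Its Hasse diagram has two layers and in-degree at most two.
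\end{example}

\subsection{Time in a Neural Spacetime}

An NST consists of an encoder $\mathcal E$, a distance network $\mathcal D$ and an order network $\mathcal T$ with values in $\R^T$. Nodes $u$ have distinct feature vectors $x_u$. The model predicts $u\preccurlyeq v$ when $\mathcal T(\mathcal E(x_u))\le\mathcal T(\mathcal E(x_v))$ in every coordinate.

\begin{lemma}[Time Dimension is Order Dimension]\label{lem:nst}
Some NST with $T$ time dimensions represents the order of $P$ exactly if and only if $\dim(P)\le T$. See Appendix~\ref{a:easy} for the proof.
\end{lemma}

The network $\mathcal D$ reads separate coordinates. Edge weights and spatial dimensions therefore play no role in what follows.

\section{The Cost of Learning Time}

\subsection{Hardness Guarantees}

\begin{thm}[Four versus Any Constant]\label{thm:main}
For every fixed integer $T\ge4$ it is NP-hard, given the incidence poset $P$ of a graph, to distinguish between

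\noindent(i) \textbf{Low Dimension:} $\dim(P)\le4$;

\noindent(ii) \textbf{High Dimension:} $\dim(P)>T$.

\noindent See Appendix~\ref{a:main} for the proof.
\end{thm}

For incidence posets, four cannot be replaced by three unless $\mathsf P=\mathsf{NP}$, because $\dim(P_\Gamma)\le3$ exactly when $\Gamma$ is planar \cite{schnyder}.

The proof starts from a graph $H$ that either can be placed on a circle with all edges nearly antipodal, or has large chromatic number. We join the two ends of every walk of length three. In the first case the new graph is three-colourable, which gives four time coordinates. In the second case any $T$ coordinates are simultaneously monotone along some such walk, and this creates a false causal relation.

The posets in Theorem~\ref{thm:main} have unbounded width. We next consider the regime in which the guarantee of \cite{nst} is a constant.

\begin{thm}[No Constant Factor at Bounded Width]\label{thm:width}
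For every integer $R\ge1$ there are integers $d,W$ such that it is NP-hard, given a poset $P$ of width at most $W$, to distinguish between

\noindent(i) \textbf{Low Dimension:} $\dim(P)\le d$;

\noindent(ii) \textbf{High Dimension:} $\dim(P)>Rd$.

\noindent See Appendix~\ref{a:width} for the proof.
\end{thm}

The width must depend on $R$, since $\dim(P)\le W$. The proof combines many copies of a constraint system. The copies are arranged so that, on one of them, $Rd$ time coordinates can offer only $2R$ values to each variable.

\subsection{Computational Implications}

We assume that a learner outputs the coordinates of the nodes as rational numbers. Its architecture and optimizer are unrestricted.

\begin{cor}[Spare Dimensions Do Not Suffice]\label{cor}
Assume $\mathsf P\ne\mathsf{NP}$.

\noindent(i) \textbf{Order Embeddings:} There is no function $g$ for which a polynomial-time algorithm causally embeds every poset $P$ with at most $g(\dim P)$ time dimensions.

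\noindent(ii) \textbf{Box Embeddings:} There is no constant $D$ for which a polynomial-time algorithm represents every containment order of axis-parallel rectangles in $\R^2$, given as a poset, by containment of axis-parallel boxes in $\R^D$.

\noindent See Appendix~\ref{a:easy} for the proof.
\end{cor}

The standard greedy covering argument gives a complementary guarantee.

\begin{prop}[Approximate Embeddings at Bounded Width]\label{prop:greedy}
Given $T\ge1$ and a poset $P$ with $k\ge2$ points and width $W$, one can compute in time $Tk^{\mathcal O(W)}$ a map $P\to\R^T$ with two properties. It orders all comparable pairs correctly, and it wrongly orders at most an $e^{-T/\dim(P)}$ fraction of the ordered incomparable pairs. It is a causal embedding when $T>2\dim(P)\ln k$. See Appendix~\ref{a:easy} for the proof.
\end{prop}

\section{Conclusion}

A DAG can have a very small exact spacetime representation while every representation of constant time dimension is hard to find. Bounded width gives a constant upper bound, but it does not give a constant approximation factor that is independent of the width.

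\head{Limitations.} Our lower bounds are worst-case statements about exact embeddings in the product order. They do not cover other light cones, such as the Minkowski cone, and the constants in the reductions are enormous. We do not know whether Theorem~\ref{thm:main} holds with three in place of four for general posets.

\appendix

\section{Additional Background}

\subsection{Results Used in the Proofs}

A \emph{Label Cover} instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:\Sigma_U\to\Sigma_V$ on each edge. A labelling $a$ satisfies $e=(u,v)$ if $\pi_e(a_u)=a_v$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labelling.

\begin{fact}[PCP Theorem and Parallel Repetition \cite{almss,raz}]\label{f:pcp}
For some $\varepsilon_0>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses. If a Label Cover instance has value at most $1-\varepsilon$, then its $l$-fold product has value at most $c^{\,l}$, where $c<1$ depends only on $\varepsilon$ and the alphabets. Consequently, for every $\sigma>0$ there are fixed alphabets for which distinguishing value $1$ from value at most $\sigma$ is NP-hard.
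\end{fact}

Let $\TT=\R/\Z$, and let $|x|$ denote the distance from $x\in\TT$ to $0$. Powers of $\TT$ and of its finite subgroups carry the maximum metric and the uniform measure.

\begin{fact}[Austin's Junta Theorem \cite{austin}]\label{f:austin}
For every $\varepsilon>0$ there is $Q$ such that, for all $n$, every $1$-Lipschitz function $\TT^n\to\R$ is within $\varepsilon$ in $L^1$ of a function of at most $Q$ coordinates.
\end{fact}

\begin{fact}[PCPs of Proximity \cite{bghsv,dinur}]\label{f:pcpp}
Fix $\delta>0$. A Boolean circuit of size $S$ can be converted in polynomial time into a nonadaptive verifier with the following properties. It uses $\mathcal O(\log S)$ random bits and reads $\mathcal O(1)$ bits of an input and of a proof of length $S^{\mathcal O(1)}$. Each satisfying input has a proof that is always accepted. An input at relative distance greater than $\delta$ from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof.
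\end{fact}

\begin{fact}[Monotone Expanders \cite{by}]\label{f:by}
There are constants $d_0$ and $c_0>0$ such that, for every $n$, one can construct in polynomial time strictly increasing partial maps $g_1,\dots,g_{d_0}$ from $[n]$ to $[n]$ with $|\bigcup_l g_l(S)|\ge(1+c_0)|S|$ whenever $|S|\le n/2$.
\end{fact}

\subsection{Related Work}\label{a:related}

\head{Complexity of Dimension.} Deciding $\dim(P)\le d$ is NP-complete for every $d\ge3$ \cite{yannakakis}, even with two layers \cite{yannakakis,fmp}. For $k$-point posets, approximation within $k^{1-\varepsilon}$ is impossible unless $\mathsf{NP}=\mathsf{ZPP}$ \cite{cln}, which improves on \cite{hegde}. The complexity of dimension at bounded width is recorded as unknown in \cite{bgs}. For posets with planar cover graphs, an embedding with $\mathcal O(\dim(P)^8)$ coordinates can be found efficiently \cite{blake}. Theorem~\ref{thm:main} excludes every guarantee of that form for general posets.

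\head{Approximate Colouring.} It is NP-hard to colour a three-colourable graph with any constant number of colours \cite{openai}. Passing directly to incidence posets does not preserve this gap, because graphs of arbitrarily large chromatic number can have incidence posets of dimension four \cite{tw}. We need the stronger promise in Proposition~\ref{prop:circle}, which is a form of the promise graph homomorphism conjecture of \cite{bg}.

We claim no priority for that proposition or for the scheme of its proof, which uses phase vectors, odd Lipschitz functions, Austin's theorem, alignment of lists and geometrically distributed amplitudes. We attribute this scheme, from recollection, to \cite{openai}. We prove the version we need in full and use no statement from that preprint.

\head{Other Ingredients.} Layered Label Cover comes from \cite{dgkr}. The bound $\dim(P_\Gamma)\le4$ is known even for four-colourable $\Gamma$ \cite{aft}. Lemma~\ref{lem:mono} combines standard low-degree encodings and proof composition with the expander replacement of \cite{py}. The passage from a relation to a poset of sets in Appendix~\ref{a:width} is the concept lattice construction \cite{gw}.

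\section{Proofs}

Auxiliary notation is local to each proof.

\subsection{Elementary Statements}\label{a:easy}

\begin{proof}[Proof of Lemma~\ref{lem:nst}]
If an NST is exact, then $u\mapsto\mathcal T(\mathcal E(x_u))$ is a causal embedding. Conversely, a ReLU network can interpolate any causal embedding on the finitely many feature vectors. Let $\mathcal T$ have one layer with identity weight matrix. It then applies a strictly increasing function to each time coordinate, so the order is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
An output can be checked in polynomial time. Part (i) therefore follows from Theorem~\ref{thm:main} with $T\ge\max_{d\le4}g(d)$. For (ii), containment of boxes $\prod_{i=1}^D[-f_{2i-1},f_{2i}]$ is the coordinatewise order on the vectors $f$, and any causal embedding can be translated to have positive coordinates. Hence $P$ has a box representation in $\R^D$ exactly when $\dim(P)\le2D$. Apply Theorem~\ref{thm:main} with $T\ge2D$.
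\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
A linear extension \emph{settles} an ordered incomparable pair $(u,v)$ if it places $v$ before $u$. Take an optimal embedding and break ties in each coordinate using a fixed linear extension. This gives $\dim(P)$ linear extensions that together settle all such pairs. So for any set of pairs, some linear extension settles at least a $1/\dim(P)$ fraction of them.

There are at most $(k+1)^W$ down-sets, since each is determined by its maximal points. Linear extensions are the paths from $\emptyset$ to $P$ that add one point at a time to a down-set. Adding $u$ to $S$ settles the incomparable pairs $(u,v)$ with $v\in S$. A longest-path computation thus finds an extension settling the most remaining pairs. Repeat this $T$ times and use ranks as coordinates. The unsettled fraction is at most $(1-1/\dim P)^T$, and there are fewer than $k^2$ pairs.
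\end{proof}

\subsection{Four versus Any Constant}\label{a:main}

\begin{prop}[Nearly Antipodal versus Highly Chromatic]\label{prop:circle}
Fix a rational $0<\eta<1/2$ and an integer $K\ge1$. It is NP-hard, given a graph $H$, to distinguish between

\noindent(i) some $h:V(H)\to\TT$ satisfies $|h(x)-h(y)-\tfrac12|\le\eta$ on every edge $xy$;

\noindent(ii) $H$ has no proper $K$-colouring.
\end{prop}

We first deduce the main theorem from this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $H$ from Proposition~\ref{prop:circle} with $\eta=1/18$ and $K=3^{3^T}$. Let $\Gamma$ join two distinct vertices when $H$ has a walk of length three between them. Output $P_\Gamma$.

\head{Step 1 - Four Coordinates Suffice in Case (i).}
Every edge $xy$ of $\Gamma$ has $|h(x)-h(y)|\ge\frac12-3\eta=\frac13$. Cutting $\TT$ into three equal half-open arcs therefore gives a proper colouring of $\Gamma$, with classes $A,B,C$. List each class in some order, and write $A^*$ for the reversed list. Consider four orders of the vertices, written from bottom to top:
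\[
C\,B^*A,\qquad C\,A^*B,\qquad A\,B^*C,\qquad B\,A^*C^*.
\]
Each class is on top at least once. Moreover, for any two distinct classes $X,Y$, both $X$ and $X^*$ occur above $Y$. An edge has at most one endpoint in each class. It follows that a vertex $v$ outside an edge $e$ lies above both endpoints of $e$ in some order. Any two vertices also occur in both relative orders.

Let $f_t(v)$ be the rank of $v$ in order $t$, and put $f_t(e)=\frac12+\max_{v\in e}f_t(v)$. Then $f(v)\le f(e)$ exactly when $v\in e$, and distinct vertices have incomparable images. If an edge $e$ differs from $z\in P_\Gamma$, then some endpoint $v$ of $e$ has $f(v)\not\le f(z)$, so $f(e)\not\le f(z)$. Thus $f$ is a causal embedding.

\head{Step 2 - An Embedding Colours $H$.}
Let $f:P_\Gamma\to\R^T$ be a causal embedding. Orient each edge of $H$ both ways, and give the arc $(x,y)$ the sign vector of $f(y)-f(x)$ in $\{-,0,+\}^T$. This vector is nonzero because $f$ is injective.

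Suppose that the three arcs of a walk $x_0x_1x_2x_3$ have the same sign vector. Some coordinate is strictly monotone along the walk, so its vertices are distinct and $e=x_0x_3$ is an edge of $\Gamma$. Every coordinate is monotone along the walk, so
\[
f_t(x_1)\le\max\{f_t(x_0),f_t(x_3)\}\le f_t(e)\qquad\text{for all }t.
\]
This gives $x_1\preccurlyeq e$, which is false.

For each vertex $x$ and each sign vector, record the length of the longest walk that ends at $x$ and uses only arcs with that sign vector. This length lies in $\{0,1,2\}$, and it increases strictly along each such arc. The records form a proper colouring of $H$ with at most $K$ colours. Hence $\dim(P_\Gamma)>T$ in case (ii).
\end{proof}

The proof of Proposition~\ref{prop:circle} needs two lemmas. Put $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}\subset\TT$, and let $\|\cdot\|$ be the $\ell^1$ norm on $\R^K$. Functions $G,G':C_N^\Sigma\to\R^K$ are \emph{$\varepsilon$-close} if $\EE\|G-G'\|\le\varepsilon$. The \emph{influence} of $c\in\Sigma$ is
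\[
\Inf_c(G)=\EE\|G(\psi)-G(\psi')\|,
\]
where $\psi'$ is obtained from a uniform $\psi$ by resampling coordinate $c$.

\begin{lemma}[Juntas on a Grid]\label{lem:junta}
Fix $K$ and $L$.

\noindent(a) For every $\varepsilon>0$ there are $Q(\varepsilon)$ and $N(\varepsilon)$ with the following property. If $N\ge N(\varepsilon)$ and $G:C_N^\Sigma\to\R^K$ has $L$-Lipschitz components, then $G$ is $\varepsilon$-close to a function of at most $Q(\varepsilon)$ coordinates. Neither constant depends on the finite set $\Sigma$.

\noindent(b) If $G$ is $\varepsilon$-close to a function of the coordinates in $J$, then $\Inf_c(G)\le2\varepsilon$ for $c\notin J$. If also $\EE G=0$, then $\EE\|G\|\le2\varepsilon+\sum_{c\in J}\Inf_c(G)$.
\end{lemma}

\begin{proof}
(a) Extend each component to an $L$-Lipschitz function on $\TT^\Sigma$, and approximate it within $\varepsilon/(2K)$ by Fact~\ref{f:austin}. A uniform point of $\TT^\Sigma$ is $\psi+\xi$, with independent uniform $\psi\in C_N^\Sigma$ and $\xi\in[0,1/N)^\Sigma$. Fix $\xi$ so that the total error, averaged over $\psi$, is at most $\varepsilon/2$. Replacing $G(\psi+\xi)$ by $G(\psi)$ adds at most $KL/N$, which is at most $\varepsilon/2$ for large $N$.

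(b) Resampling any set of coordinates outside $J$ changes $G$ by at most $2\varepsilon$ in expectation. If $\EE G=0$, Jensen's inequality bounds $\EE\|G\|$ by the expected change when all coordinates are resampled. Resample those outside $J$ first, and then those in $J$ one at a time.
\end{proof}

Consider lists $A(I)$ of labels, indexed by the nonempty sets $I\subseteq[r_0]$ with $|I|\le s$. The lists are \emph{separated} if $A(I)\cap A(I')=\emptyset$ whenever $\max I<\min I'$. An $s$-element set $B\subseteq[r_0]$ is \emph{aligned} if each label $c$ can be given an \emph{owner} $z(c)\in B$ such that
\[
I\subseteq B,\ c\in A(I)\quad\Longrightarrow\quad z(c)\in I.
\]

\begin{lemma}[Alignment]\label{lem:align}
For all $s,\lambda$ there is $r_0$ such that the following holds. For any random family of lists with $1\le|A(I)|\le\lambda$, there is a fixed $s$-element set $B\subseteq[r_0]$ with
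\[
\Pr[\text{the lists are separated and $B$ is not aligned}]\le\tfrac18.
\]
\end{lemma}

\begin{proof}
Enumerate each list as $A(I)_1,\dots,A(I)_\lambda$, with repetitions allowed. For $B=\{b_1<\dots<b_s\}$ and $S\subseteq[s]$, put $B_S=\{b_i:i\in S\}$. A \emph{pattern} $\Pi$ is a nonempty set of pairs $(S,a)$, with $\emptyset\ne S\subseteq[s]$ and $a\in[\lambda]$, whose sets $S$ have empty intersection. Let $E_\Pi(B)$ be the event that all labels $A(B_S)_a$ with $(S,a)\in\Pi$ are equal. If $B$ is not aligned, then some $E_\Pi(B)$ occurs.

Let $Z\ge1$ bound the number of patterns. Choose positive integers $n_s,n_{s-1},\dots,n_1$ in this order so that
\[
\frac{\prod_{l>i}n_l}{n_i+1}\le\frac1{8sZ}.
\]

Fix $\Pi$ and $i$, and write $n=n_i$. Consider a set
\[
b_1<\dots<b_{i-1}<x_0<\dots<x_n<b_{i+1}<\dots<b_s.
\]
Its \emph{failure event} is that $E_\Pi$ holds with $x_0$ in position $i$, but with none of $x_1,\dots,x_n$ in that position. Call the set \emph{bad} for $(\Pi,i)$ if this event has probability greater than $1/(n+1)$.

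Every set of size $s+2n$ contains an $(s+n)$-element subset that is not bad. Indeed, use $2n+1$ candidates $x_0<\dots<x_{2n}$ for position $i$. The $n+1$ windows $x_l,\dots,x_{l+n}$, for $0\le l\le n$, have pairwise disjoint failure events.

Apply Ramsey's theorem once for each $(\Pi,i)$. For $r_0$ large in terms of $s$ and $\lambda$, we obtain a set of size $s+\sum_in_i$ with no bad subset. Split it into consecutive blocks $B<X_1<\dots<X_s$, where $|B|=s$ and $|X_i|=n_i$.

Suppose $E_\Pi(B)$ holds. For $i=s,\dots,1$, try to replace $b_i$ by a point of $X_i$ while keeping $E_\Pi$ true. At stage $i$ there are $\prod_{l>i}n_l$ possible current tuples. The probability of getting stuck at this stage is therefore at most $1/(8sZ)$. Each replacement preserves the common label, because some $(S,a)\in\Pi$ has $i\notin S$. If all stages succeed, we reach a set $B'$ with $\max B<\min B'$ and the same common label, so the lists are not separated. Summing over stages and patterns finishes the proof.
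\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
\textbf{Step 1 - Constants.} Apply Lemma~\ref{lem:junta} with $L=2/\eta$, and set
\[
Q_1=Q(1/16),\qquad\tau=\frac1{2Q_1},\qquad Q_2=Q(\tau/8),\qquad\rho=\frac1{4Q_2}.
\]
Choose an integer $M\ge4KL/\tau$, and a multiple $N$ of $2M$ that is at least $N(1/16)$ and $N(\tau/8)$. Let $\mu$ be the probability distribution on $\{0,\dots,M\}$ with $\mu(l)$ proportional to $\rho^l$. Choose $s$ with $(1-\mu(M))^s\le1/8$, and put $\lambda=(M+1)^sQ_1$. Take $r_0$ from Lemma~\ref{lem:align} and put $r=r_0+1$. We reduce from Label Cover with $\sigma=4^{-r}\lambda^{-2}/8$.

\head{Step 2 - The Graph.} A \emph{chain} is a tuple of edges $e_l=(u_l,v_l)\in E$, for $l\in[r-1]$. At layer $i\in[r]$ it has the question and answer set
\[
q_i=(v_1,\dots,v_{i-1},u_i,\dots,u_{r-1}),\qquad\Sigma_i=\Sigma_V^{i-1}\times\Sigma_U^{r-i}.
\]
For $i\le j$, let $\pi_{ij}:\Sigma_i\to\Sigma_j$ apply $\pi_{e_l}$ in the slots $i\le l<j$ and leave the other slots unchanged.

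The vertices of $H$ are the pairs $(q,\psi)$, where $q$ is a question at some layer $i$ and $\psi\in C_N^{\Sigma_i}$. We define a shortest-path pseudometric $\delta$, possibly infinite, using two kinds of links:
\begin{itemize}
\item $(q,\psi)$ and $(q,\psi')$ are linked with length $\max_c|\psi(c)-\psi'(c)|$;
\item for every chain and all $i<j$, the vertices $(q_j,\psi)$ and $(q_i,\psi\circ\pi_{ij})$ are linked with length zero.
\end{itemize}
For a vertex $x$, let $\bar x$ be obtained by adding $1/2$ to every coordinate. This is an isometric involution. Join $x$ and $y$ in $H$ when $\delta(\bar x,y)\le\eta$. All parameters are constants, so the construction takes polynomial time. If a loop appears, output the complete graph on $K+1$ vertices instead.

\head{Step 3 - Completeness.} A labelling of value $1$ gives an answer $a_q$ to every question, with $\pi_{ij}(a_{q_i})=a_{q_j}$ on every chain. Set $h(q,\psi)=\psi(a_q)$. This map is $1$-Lipschitz for $\delta$, and $h(\bar x)=h(x)+\frac12$. Hence there is no loop and (i) holds.

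For the rest of the proof, suppose that the value is at most $\sigma$ and that $H$ has a proper colouring with classes $V_1,\dots,V_K$. We derive a contradiction.

\head{Step 4 - Odd Functions from the Colouring.} Define $F:V(H)\to\R^K$ by
\[
F_a(x)=\max\{0,1-\delta(x,V_a)/\eta\}-\max\{0,1-\delta(\bar x,V_a)/\eta\}.
\]
Its components are $L$-Lipschitz, and $F(\bar x)=-F(x)$. If $x\in V_a$ then $\delta(\bar x,V_a)>\eta$, so $F_a(x)=1$. Thus $\|F\|\ge1$ everywhere.

Let $\omega$ consist of a uniformly random chain and independent uniform vectors $\theta_i\in C_N^{\Sigma_i}$. For $0\le l\le M$, let $\theta_i^{l}=\min\{\theta_i,l/M\}$, computed coordinatewise using representatives in $[0,1)$. Then $\theta_i^0=0$ and $\theta_i^M=\theta_i$, and consecutive values of $l$ give vectors within distance $1/M$. For an \emph{amplitude vector} $\ell\in\{0,\dots,M\}^{r_0}$ and a layer $j$, define
\[
G_{\ell,j}(\psi)=F\Big(q_1,\ \sum_{i<j}\theta_i^{\ell_i}\circ\pi_{1i}+\psi\circ\pi_{1j}\Big),\qquad\psi\in C_N^{\Sigma_j}.
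\]
This function has $L$-Lipschitz components and norm at least one. It changes sign when $1/2$ is added to all coordinates, so its mean is zero. By Lemma~\ref{lem:junta}(a), it is $\frac1{16}$-close to a function of a set $J(\ell,j)$ of at most $Q_1$ coordinates. We choose this set and the approximating function by a fixed rule that depends only on the function $G_{\ell,j}$. The set is nonempty by Lemma~\ref{lem:junta}(b).

For nonempty $I\subseteq[r_0]$ with $|I|\le s$ and $j=\max I$, put
\[
\tilde A(I)=\bigcup_{\ell:\ \supp\ell\subseteq I}J(\ell,j),\qquad A(I)=\pi_{jr}(\tilde A(I))\subseteq\Sigma_r.
\]
Both sets have size between $1$ and $\lambda$.

\head{Step 5 - The Lists Are Usually Separated.} Let $m=\min I$ and $j=\max I$. The function $F$ agrees across links of length zero. So when $\supp\ell\subseteq I$, layer $1$ may be replaced by layer $m$ in the definition of $G_{\ell,j}$. Hence $\tilde A(I)$ is determined by the vectors $\theta_i$, the question $q_m$ and the edges $e_m,\dots,e_{j-1}$.

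Suppose $j=\max I<\min I'$, and condition on all of $\omega$ except $e_j$. Then $\tilde A(I)$ depends only on $u_j$, and $\tilde A(I')$ depends only on $v_j$. Their entries in slot $j$ give lists of at most $\lambda$ labels for $u_j$ and $v_j$. If $A(I)$ meets $A(I')$, these two lists contain a pair that satisfies $e_j$. Choosing a random label from each list shows that this event has probability at most $\lambda^2\sigma$.

There are at most $4^r$ pairs $(I,I')$, so the lists are separated with probability at least $7/8$. Lemma~\ref{lem:align} now gives a fixed set $B$ with
\begin{equation}\label{eq:align}
\Pr_\omega[B\text{ is not aligned}]\le\tfrac14.
\end{equation}
Draw the amplitudes $\ell_i$, for $i\in B$, from $\mu$, independently of each other and of $\omega$. Set the other amplitudes to zero. Let $\mathcal I$ be the event
\[
\Inf_c(G_{\ell,r})\ge\tau\quad\text{for some nonempty }I\subseteq\supp\ell\text{ and some }c\in A(I).
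\]

\head{Step 6 - The Event $\mathcal I$ Is Likely.} With probability at least $7/8$, some $\ell_j$ equals $M$. Fix such $\ell$ and $j$, and condition on all of $\omega$ except $\theta_j$. The function $G_{\ell,j}$ is then fixed, and
\[
G_{\ell,r}(\psi)=G_{\ell,j}\Big(\theta_j+\sum_{j<i<r}\theta_i^{\ell_i}\circ\pi_{ji}+\psi\circ\pi_{jr}\Big).
\]
For each $\psi$, the argument on the right is uniform. Replace $G_{\ell,j}$ by its approximating function and apply Markov's inequality. With probability at least $3/4$ over $\theta_j$, the function $G_{\ell,r}$ is $\frac14$-close to a function of the coordinates in $\pi_{jr}(J(\ell,j))$.

In that case Lemma~\ref{lem:junta}(b) shows that the influences of these coordinates sum to at least $1/2$. One of them therefore has influence at least $\tau$. It belongs to $A(I)$ for $I=\supp\ell\cap[j]$. Hence $\Pr[\mathcal I]\ge\frac78\cdot\frac34>\frac12$.

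\head{Step 7 - The Event $\mathcal I$ Is Unlikely.} Fix $\omega$ for which $B$ is aligned, and fix owners $z(c)$. For each $\ell$ satisfying $\mathcal I$, choose a witness $c$. Its owner lies in $\supp\ell$. Lower the amplitude at $z(c)$ by one, and call the result $\ell^-$.

This changes $G_{\ell,r}$ by at most $KL/M$ at every point, so
\[
\Inf_c(G_{\ell^-,r})\ge\tau-2KL/M\ge\tau/2.
\]
For a given $\ell^-$, Lemma~\ref{lem:junta} with $\varepsilon=\tau/8$ shows that at most $Q_2$ labels $c$ satisfy this inequality. The pair $(\ell^-,c)$ determines $\ell$, and $\Pr[\ell]=\rho\Pr[\ell^-]$. Therefore $\Pr[\mathcal I\mid\omega]\le\rho Q_2=\frac14$. Together with \eqref{eq:align}, this gives $\Pr[\mathcal I]\le\frac12$, contradicting Step 6.
\end{proof}

\subsection{Bounded Width}\label{a:width}

A \emph{binary system} has linearly ordered variables with values in an alphabet $\Sigma$. Each constraint is a pair of variables $(x,y)$ together with a set of allowed pairs of values. A class of constraints is \emph{monotone} if it can be listed so that both $x$ and $y$ strictly increase. The system is \emph{$R$-satisfiable} if the variables can be given lists of at most $R$ values so that each constraint has an allowed pair in the product of its two lists.

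\begin{lemma}[Monotone Systems]\label{lem:mono}
For every $R$ there are a fixed alphabet and a fixed number of classes for which it is NP-hard, given a binary system partitioned into that many monotone classes, to distinguish satisfiable systems from systems that are not $R$-satisfiable.
\end{lemma}

\begin{proof}
Start from a formula with $n$ variables as in Fact~\ref{f:pcp}, with $n$ large. We first make all queries translations of a common site, since translations preserve lexicographic order.

\head{Step 1 - Variables as Directions.} Put $h=\lceil\log n\rceil$, $m=\lceil\log n/\log h\rceil$ and $\Delta=mh$, and take a prime $p\in(2\Delta,4\Delta]$. Give the variables $x$ distinct points $\xi_x\in\{1\}\times\{0,\dots,h-1\}^m$. For any assignment $a$, interpolation and homogenization give a homogeneous polynomial $f$ of degree $\Delta$ over $\mathbb F_p$ with $f(\xi_x)=a_x$. For every $u\in\Z^{m+1}$, the coefficient of $t^\Delta$ in $f(u+t\xi_x)$ is $a_x$.

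Encode field elements by a Hadamard code of length at most $2p$ and relative distance $1/2$. A table $O_0$ is meant to store the encoding of $f(u)$ at each $u$. For a clause $c$ and a site $u$, consider the three words
\[
\big(O_0(u+t\xi_x)\big)_{t=0}^{p-1},\qquad x\text{ a variable of }c.
\]
Use Fact~\ref{f:pcpp} with $\delta=1/25$ to test that they encode polynomials of degree at most $\Delta$ whose $t^\Delta$-coefficients are bits satisfying $c$. The proof for this test is stored as an entry $O_c(u)$ of a separate table. All table entries have $(\log n)^{\mathcal O(1)}$ bits. Let $Y$ be the lexicographically ordered set of pairs (clause, random string), using strings of a common length.

If the formula is satisfiable, then some tables pass every test $y\in Y$ at every site. Otherwise, fix arbitrary tables and a site $u$. Encodings of distinct polynomials of degree at most $\Delta$ have relative distance greater than $1/4$. So the word of each variable is within $1/8$ of at most one encoding. Assign to the variable the corresponding $t^\Delta$-coefficient if it exists and is a bit, and assign $0$ otherwise. Since $3/25<1/8$, the test of each clause violated by this assignment rejects with probability at least $1/2$. Thus at least an $\varepsilon_0/2$ fraction of the tests fail at every site.

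\head{Step 2 - Bit Positions as Translations.} Choose a constant $b$ such that all entries have at most $m^b$ bits, and index their bits by $[m]^b$. Replace an entry $a$ by the function
\[
\hat a(w)=\sum_{i\in[m]^b}a_i\,w_{1,i_1}\cdots w_{b,i_b}\bmod2,\qquad w\in\Z^{b\times m}.
\]
Write $\mathbf e_{l,i}$ for the unit vectors. By multilinearity, for every $w$,
\[
a_i=\sum_{S\subseteq[b]}\hat a\Big(w+\sum_{l\in S}\mathbf e_{l,i_l}\Big)\bmod2.
\]
Replace each query by these $2^b$ queries. For arbitrary new tables and a fixed $w$, the same formula defines tables of the old kind. Both conclusions of Step 1 therefore persist.

The tables are now Boolean functions of $z=(u,w)\in\Z^\nu$, where $\nu=m+1+bm$. Every test makes the same constant number $Q$ of queries, after padding. Query $j$ of test $y$ reads position $z+s(y,j)$, with $s(y,j)\in\{0,\dots,ph\}^\nu$. It reads a table $\kappa(y,j)$, which is either $0$ or the clause of $y$. Neither $s$ nor $\kappa$ depends on $z$.

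Restrict the sites to $Z=[\nu ph]^\nu$. All queries then lie in $Z^+=[(\nu+1)ph]^\nu$. We have $|Z^+|\le3|Z|=n^{\mathcal O(1)}$, because $\nu=\mathcal O(\log n/\log\log n)$ and $\nu ph=(\log n)^{\mathcal O(1)}$.

\head{Step 3 - Monotone Constraints.} Order the occurrences $o=(y,j)$ lexicographically by $(\kappa(y,j),y,j)$. The occurrences of each table form an interval, on which we place the maps of Fact~\ref{f:by}. Taking their union over the intervals gives $d_0$ strictly increasing partial maps $g_l$.

Introduce a Boolean variable $(o,z)$ for each occurrence $o$ and each $z\in Z^+$. Introduce a variable $(y,z)$ with values in $\{0,1\}^Q$ for each $y\in Y$ and $z\in Z$. Order each kind lexicographically. There are two kinds of constraints:
\begin{itemize}
\item $(o,z)$ equals $(g_l(o),z)$, whenever $g_l(o)$ is defined and differs from $o$;
\item for each $j$, the value of $(y,z)$ is accepted by test $y$, and its $j$th bit equals $((y,j),z+s(y,j))$.
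\end{itemize}
The first kind forms $d_0$ monotone classes. The second forms $2Q$ monotone classes, according to $j$ and to whether $\kappa(y,j)=0$. There are $\mathcal O(|Y||Z|)$ constraints, and a satisfiable formula gives a satisfiable system.

Conversely, take any assignment and define each table entry as the majority of its copies $(o,z)$. By expansion, the number of copies in the minority is at most $1/c_0$ times the number of violated equalities. Each test $(y,z)$ that fails on the majority tables has a violated constraint or is adjacent to a minority copy. Each copy is adjacent to at most one test variable. So in the negative case, every assignment violates a constant fraction of the constraints.

\head{Step 4 - Repetition.} Form the Label Cover instance that joins each constraint to its two variables. The label of a constraint specifies an allowed pair, which projects to its two entries. (If a constraint allows no pair, output a fixed negative instance.) List the constraints class by class. The edges then split into twice as many monotone classes, and the value remains bounded away from $1$ in the negative case.

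By Fact~\ref{f:pcp}, a product of constant order has value below $1/R^2$ in that case. Products of monotone classes are monotone in lexicographic order. View the product as a binary system over the union of its two alphabets. If it were $R$-satisfiable, random choices from the lists would give value at least $1/R^2$.
\end{proof}

\begin{lemma}[Almost Disjoint Tuples]\label{lem:design}
For all $b,J$ and $\gamma>0$ there are $M$ and families $\mathcal F_1,\dots,\mathcal F_J$ of $b$-tuples from $[M]$ with the following properties. Each tuple has distinct entries. Any two tuples, from the same family or from different families, share at most one entry. Each family meets every product $S_1\times\dots\times S_b$ in which all $S_i\subseteq[M]$ have size at least $\gamma M$.
\end{lemma}

\begin{proof}
Draw $CM$ independent uniform tuples for each family, where $C\gamma^b/8>b$. There are at most $2^{bM}$ products. By Chernoff's bound, with probability tending to one as $M\to\infty$, each product contains at least $C\gamma^bM/2$ draws from each family. The expected number of tuples with a repeated entry, and of pairs of tuples sharing two entries, is bounded independently of $M$. By Markov's inequality, with probability at least $1/2$ they can all be removed by deleting a bounded number of tuples. For large $M$ every product is still met.
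\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Take a system from Lemma~\ref{lem:mono} with list size $2R$. Identify its ordered variables with $[n]$, and pad the alphabet with unused values so that $|\Sigma|>2R$.

\head{Step 1 - Clauses.} Apply Lemma~\ref{lem:design} with $\gamma=2^{-|\Sigma|}$ and with tuples indexed by $\{1,2\}\times\Sigma$. Take one family $\mathcal F_{j,S,S'}$ for each monotone class $j$ and each pair of sets $S,S'\subseteq\Sigma$ of size at most $2R$. Replace each variable $x$ by copies $(i,x)$ for $i\in[M]$. We call $i$ the \emph{type} of the copy.

For each constraint $(x,y)$ of class $j$ that allows no pair in $S\times S'$, and each $\iota\in\mathcal F_{j,S,S'}$, form the clause
\[
\bigvee_{a\notin S}\big[(\iota(1,a),x)=a\big]\ \vee\ \bigvee_{a\notin S'}\big[(\iota(2,a),y)=a\big].
\]
A satisfying assignment of the system, repeated on all copies, satisfies every clause.

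Conversely, suppose that the copies have lists of size at most $2R$, and that each clause has a literal whose value is listed. Give $x$ the most frequent list among its copies; it occurs at least $\gamma M$ times. Suppose that the resulting lists $S,S'$ fail a constraint $(x,y)$. By Lemma~\ref{lem:design}, some $\iota$ selects only copies of $x$ with list $S$ and copies of $y$ with list $S'$. Its clause has no listed literal, which is a contradiction. So the system is $2R$-satisfiable.

Sort the clauses into \emph{groups} $X=(j,S,S',\iota)$. Their number $g$ is a constant. All clauses of $X$ use the same nonempty set $T_X$ of types. They have one literal of each type, and its value depends only on $X$ and the type. Write $(i,x_i(p))$ for the copy of type $i$ in a clause $p$. Each $x_i(p)$ strictly increases along $X$, and $|T_X\cap T_Y|\le1$ for $X\ne Y$.

\head{Step 2 - A Directed Graph.} Add an auxiliary type $(X,Y)$ for each ordered pair of distinct groups that share a type and use the same value there. Identify the set of all types with $[m]$, where $m\ge2$ is a constant.

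Fix any assignment to the copies. For $p\in X$ and $i\in T_X$, set
\[
\big(\alpha_i(p),\beta_i(p)\big)=
\begin{cases}
\big(x_i(p)+\frac12,\ x_i(p)\big)&\text{if the literal of type $i$ in $p$ is true},\\
\big(x_i(p),\ x_i(p)+\frac12\big)&\text{otherwise}.
\end{cases}
\]
For an auxiliary type $i=(X,Y)$, set $\alpha_i=1$ on $X$ and $\beta_i=0$ on $Y$. All remaining values of $\alpha$ are $-\infty$, and all remaining values of $\beta$ are $+\infty$. Let $A_X$ and $B_X$ be the sets of types at which $\alpha$ and $\beta$, respectively, are finite on $X$. Then $A_X\cap B_X=T_X$.

Choose a constant $d>2m$ with
\begin{equation}\label{eq:d}
(d/2-m)^m>Rgm^4d^{m-1}.
\end{equation}
Enumerate the injections $\phi:[m]\to[d]$, and let $\#\phi$ be the index of $\phi$. A \emph{node} is a pair $v=(\phi,p)$, where $p$ is a clause. Define
\[
\alpha_{\phi(i)}(v)=\alpha_i(p)+(n+1)\#\phi,\qquad\beta_{\phi(i)}(v)=\beta_i(p)+(n+1)\#\phi,
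\]
and put $\alpha_t(v)=-\infty$ and $\beta_t(v)=+\infty$ for $t$ outside the image of $\phi$. Write $v\to w$ if $v\ne w$ and $\alpha_t(v)\le\beta_t(w)$ for all $t\in[d]$.

This relation does not depend on the assignment. A comparison between distinct nodes can depend on it only if they have the same $\phi$ and have literals on the same copy. Their groups then differ, and the comparison fails exactly when both literals are true. That requires the two values to be equal, in which case an auxiliary type forbids the arc anyway. We can thus compute the relation from an arbitrary assignment.

Say that $v$ and $w$ \emph{conflict} if $v\to w$ and $w\to v$. For $p\in X$ and $q\in Y$, the nodes $(\phi,p)$ and $(\psi,q)$ conflict in each of the following cases.
\begin{itemize}
\item[(C1)] $\phi=\psi$, and $p,q$ require different values of the same copy.
\item[(C2)] $\phi(A_X)\cap\psi(B_Y)$ and $\psi(A_Y)\cap\phi(B_X)$ are both empty.
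\end{itemize}
In (C1) we use that $X$ and $Y$ share no other type, and that no auxiliary type links them.

\head{Step 3 - The Poset.} Put $b_w=\{v:v\to w\}$ and $a_v=\bigcap_{w:\,v\to w}b_w$, where an empty intersection is the set of all nodes. Let $P$ consist of the sets $a_v$ and $b_v$, ordered by inclusion. Since $v\in a_v$,
\begin{equation}\label{eq:ab}
a_v\subseteq b_w\iff v\to w.
\end{equation}
Let $v=(\phi,p)$ and $v'=(\phi,p')$, where $p$ precedes $p'$ in the same group. Then $\alpha(v)\le\alpha(v')$, $\beta(v)\le\beta(v')$ and $v'\not\to v$. So $w\to v$ implies $w\to v'$, and $v'\to w$ implies $v\to w$. It follows that $b_v\subseteq b_{v'}$ and $a_v\subseteq a_{v'}$. Hence $P$ is covered by at most $W=2gd^m$ chains. It is constructed in polynomial time.

\head{Step 4 - Completeness.} Use a satisfying assignment to define $\alpha$ and $\beta$. Every node $v$ then has $\alpha_t(v)>\beta_t(v)$ for some $t$. So $v\to w$ is equivalent to $\alpha(v)\le\beta(w)$, including when $v=w$.

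For $S\in P$, set $f_t(S)=\max_{v\in S}\alpha_t(v)$, with $\max\emptyset=-\infty$. This map is monotone. Suppose $v\in S\setminus S'$ with $S,S'\in P$. Since $S'$ is an intersection of sets $b_w$, some $w$ has $S'\subseteq b_w$ and $v\not\to w$. For some $t$ we get
\[
f_t(S)\ge\alpha_t(v)>\beta_t(w)\ge f_t(S').
\]
Replacing $-\infty$ by $-1$ gives a causal embedding, so $\dim(P)\le d$.

\head{Step 5 - Each Coordinate Has a Centre.} Now suppose that $f:P\to\R^{Rd}$ is a causal embedding. A coordinate $h$ \emph{covers} a node $v$ if $f_h(a_v)>f_h(b_v)$. By \eqref{eq:ab}, every node is covered. No coordinate covers two conflicting nodes $v,w$, since that would give
\[
f_h(a_v)\le f_h(b_w)<f_h(a_w)\le f_h(b_v)<f_h(a_v).
\]

Let $\mathcal G_h$ be the set of pairs $(\phi,X)$ such that $h$ covers $(\phi,p)$ for some $p\in X$. No two members of $\mathcal G_h$ satisfy (C2). We claim that there is a \emph{centre} $t(h)\in[d]$ such that
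\begin{equation}\label{eq:centre}
t(h)\in\phi(T_X)\quad\text{for all but at most $gm^4d^{m-2}$ members $(\phi,X)$ of $\mathcal G_h$.}
\end{equation}
We may assume that $\mathcal G_h$ is nonempty. Call a triple $(X,i,t)$ \emph{heavy} if more than $m^2d^{m-2}$ members $(\phi,X)$ have $\phi(i)=t$.

Take a heavy triple and any member $(\psi,Y)$. At most $m^2d^{m-2}$ injections with $\phi(i)=t$ send another type into the image of $\psi$. So some member $(\phi,X)$ with $\phi(i)=t$ has an image that meets the image of $\psi$ in no point other than $t$. Since (C2) fails for this pair, $t$ lies in the image of $\psi$. Taking $Y=X$ and $\psi(i)=t$ in this argument shows, in addition, that $i\in A_X\cap B_X=T_X$.

If a heavy triple exists, let $t(h)$ be the third entry of one, and put $D=\{t(h)\}$. Otherwise, choose $t(h)$ arbitrarily and let $D$ be the image of the injection of any member. In both cases, every member $(\phi,X)$ has $\phi(i)\in D$ for some $i$. If the triple $(X,i,\phi(i))$ is heavy, then $t(h)=\phi(i)\in\phi(T_X)$. There are at most $gm^2$ triples with third entry in $D$, and each non-heavy one accounts for at most $m^2d^{m-2}$ members. This proves \eqref{eq:centre}.

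\head{Step 6 - Soundness.} At least $d/2$ values $t\in[d]$ are the centre of at most $2R$ coordinates. At least $(d/2-m)^m$ injections use only these values. By \eqref{eq:centre}, at most $Rgm^4d^{m-1}$ injections occur in an exceptional member for some coordinate. By \eqref{eq:d}, we can fix an injection $\phi$ that uses only these values and is never exceptional.

For each group $X$ and each clause $p\in X$, choose a coordinate $h$ covering $(\phi,p)$. Then $t(h)=\phi(i)$ for some $i\in T_X$. Put the value of the type-$i$ literal of $p$ into the list of the copy $(i,x_i(p))$.

A copy of type $i$ receives values only from coordinates with centre $\phi(i)$, and there are at most $2R$ of those. By (C1), each of them contributes at most one value to that copy. All lists therefore have size at most $2R$, and every clause has a listed literal. By Step 1, the system is $2R$-satisfiable. Hence $\dim(P)>Rd$ in the negative case.
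\end{proof}

\end{document}
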